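\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Ess}{Ess}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\newcommand{\cco}{\overline{\mathrm{co}}\,}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Necessary and sufficient conditions for lower semicontinuity in parametric fixed point problems with a convex nominal graph}
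\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-12mm}
\begin{center}
\begin{minipage}{5.8in}
{\bf Abstract.} Let $F$ be a continuous set-valued self-mapping, with nonempty closed values and convex graph, of a compact convex subset $A$ of a normed space. We determine the fixed points of $F$ at which the solution mapping is lower semicontinuous for every perturbation of $F$ by Kakutani mappings that is lower semicontinuous at the nominal parameter. In finite dimension they are the fixed points common to all members of the connected component of $A$ in the space of invariant compact convex sets. In arbitrary dimension they are characterized by convex Lyapunov inequalities supported on members of this component. No rotundity, interiority or contraction hypothesis is made. Applications to Stackelberg games and vector quasi-equilibrium problems are given.
\end{minipage}
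\end{center}

\section{Introduction}
Stability theorems for quasi-equilibrium problems, such as those of Anh and Khanh \cite{AK}, require the fixed point set $S(\lambda)$ of a constraint mapping $T(\cdot,\lambda)$ to be lower semicontinuous in $\lambda$. Han and Huang \cite[Theorem 3.1]{HH} gave a sufficient condition on a compact convex subset $A$ of a reflexive Banach space: $T$ is continuous at the points of $A\times\{\lambda_0\}$, and the graph of $F=T(\cdot,\lambda_0)$ is convex and rotund. Rotundity is restrictive. In an infinite-dimensional space it forces $F$ to have only one fixed point.

Other sufficient conditions rest on contraction properties \cite{Barbet,Lim} or, for convex graphs, on the interiority condition of Robinson \cite{Robinson} and Ursescu \cite{Ursescu}. A compact set in an infinite-dimensional space has no interior, so the latter condition is not available there. Fixed points that survive all small perturbations were called essential by Fort \cite{Fort}. They are related to the fixed point index for single-valued mappings \cite{ONeill}, and there are generic results for set-valued mappings \cite{Jiang,Song}. We know of no earlier description of the essential fixed points of an arbitrary continuous mapping with convex graph.

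This paper gives such a description on any compact convex subset $A$ of a normed space. The perturbed mappings $T(\cdot,\lambda)$ are upper semicontinuous with nonempty closed convex values, but their graphs need not be convex, and $T$ need only be lower semicontinuous at the points of $A\times\{\lambda_0\}$. Consider the nonempty compact convex sets $B\subseteq A$ with $F(B)\subseteq B$, and let $\cI_0$ be the connected component of $A$ among them in the Hausdorff metric. Theorem \ref{main} shows that $x_0$ survives all these perturbations if and only if $\ell(x_0)\ge0$ whenever $\ell$ is continuous and affine and
\[
\psi(y)\le\psi(x)+\ell(x),\qquad x\in A,\ y\in F(x),
\]
for a lower semicontinuous convex function $\psi\ge0$ whose domain has its closure in $\cI_0$. When $A$ is finite-dimensional, Theorem \ref{finite} identifies the set of these points as
\[
\Fix F\cap\bigcap_{B\in\cI_0}B,
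\]
and gives a test with at most $\dim A$ reduction steps for it to be all of $\Fix F$. This formula can fail in infinite dimension. Upper semicontinuity of $T(\cdot,\lambda)$ for $\lambda\ne\lambda_0$ is not listed in \cite{HH}, but some such hypothesis is needed there too; see Remark \ref{compare}.

Section 2 fixes notation and recalls the standard tools. Section 3 contains the characterizations and three examples. Section 4 treats the two applications.

\section{Preliminaries}
Throughout, $A$ is a nonempty compact convex subset of a real normed space $X$, and $\Lambda$ is a topological space. We abbreviate upper and lower semicontinuous to u.s.c.\ and l.s.c. Let $\cK$ be the family of nonempty compact convex subsets of $A$. It is compact in the Hausdorff metric $d_H$. We always assume:
\begin{center}
(H)\quad $F:A\to\cK$ is continuous and its graph is convex.
\end{center}
Write $\Fix G=\{x:x\in G(x)\}$. A \emph{trajectory} of $G$ is a finite or infinite sequence $\xi_0,\xi_1,\dots$ with $\xi_{k+1}\in G(\xi_k)$. For $T:A\times\Lambda\to\cK$, the solution mapping of the parametric fixed point problem is
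\[
S(\lambda)=\{x\in A:x\in T(x,\lambda)\}.
\]
We say that $S$ is \emph{l.s.c.\ at $(\lambda_0,x_0)$} if each neighborhood of $x_0$ meets $S(\lambda)$ for all $\lambda$ near $\lambda_0$. Thus $S$ is l.s.c.\ at $\lambda_0$ exactly when this holds for all $x_0\in S(\lambda_0)$.

\begin{definition}
A mapping $T:A\times\Lambda\to\cK$ is a \emph{regular perturbation} of $F$ at $\lambda_0$ if $T(\cdot,\lambda_0)=F$, each $T(\cdot,\lambda)$ is u.s.c., and $T$ is l.s.c.\ at each point of $A\times\{\lambda_0\}$.
\end{definition}

\begin{definition}[cf.\ \cite{Fort,Jiang}]
A point $x_0\in A$ is \emph{essential} if $d(x_0,\Fix G_k)\to0$ whenever continuous mappings $G_k:A\to\cK$ converge to $F$ uniformly in $d_H$. The set of essential points is denoted by $\Ess F$. Clearly $\Ess F\subseteq\Fix F$.
\end{definition}

\begin{definition}
A set $B\in\cK$ is \emph{invariant} if $F(x)\subseteq B$ for all $x\in B$. Let $\cI\subseteq\cK$ be the space of invariant sets and $\cI_0$ its connected component containing $A$. Let $I(b)$ be the smallest invariant set containing the point $b$.
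\end{definition}

\begin{definition}
A \emph{potential} is an l.s.c.\ convex function $\psi:A\to[0,+\infty]$ with $\min\psi=0$. Its \emph{support} is $\supp\psi=\operatorname{cl}\{\psi<\infty\}$. A continuous affine function $\ell:A\to\R$ is an \emph{admissible supply rate} if some potential $\psi$ with $\supp\psi\in\cI_0$ satisfies
\begin{equation}\label{diss}
\psi(y)\le\psi(x)+\ell(x),\qquad x\in A,\ y\in F(x).
\end{equation}
\end{definition}
Inequality \eqref{diss} and the term supply rate come from Willems' theory of dissipative systems \cite{Willems}.

\begin{remark}
All these notions are preserved by affine homeomorphisms of $A$. If norm-one functionals $x_1^*,x_2^*,\dots$ separate the points of $A$, then $x\mapsto(2^{-k}x_k^*(x))_k$ embeds $A$ affinely in the space of square-summable sequences. In the proofs we therefore assume that \emph{$X$ is a Hilbert space and $\operatorname{diam}A\le1$}. The metric projection $P_Kx$ onto a compact convex set $K$ is then jointly continuous in $(K,x)$. If $1\le\dim A=d<\infty$, we may take $X=\R^d$ and $0\in\inte A$.
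\end{remark}

We use the following three standard results.

\begin{lemma}[Kakutani--Fan--Glicksberg \cite{Glicksberg}]\label{KFG}
Every mapping $G:A\to\cK$ with closed graph has a fixed point.
\end{lemma}

\begin{lemma}[{\cite[Chapter 8]{DalMaso}}]\label{epi}
Every sequence of functions $\psi_k:A\to[0,\infty]$ has a subsequence that epi-converges to an l.s.c.\ function $\psi$. That is, for each $x$, we have $\liminf\psi_k(x_k)\ge\psi(x)$ for all sequences $x_k\to x$, and $\psi_k(x_k)\to\psi(x)$ for at least one of them.
\end{lemma}

\begin{lemma}[{\cite[Chapters I, IV and V]{Nadler}}]\label{cont}
In a compact metric space, decreasing intersections and Hausdorff limits of continua are continua. If $Y$ is a nonempty proper closed subset of a continuum $Z$, then every component of $Y$ meets $\operatorname{cl}(Z\setminus Y)$.
\end{lemma}

We next describe $\cI_0$ by paths of almost invariant sets. The function
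\[
e(B)=\max\{d(y,B):x\in B,\ y\in F(x)\}
\]
is continuous on $\cK$, so $\cI=\{e=0\}$ is compact. Write $B\sim_\delta B'$ if $B$ and $B'$ are joined by a path in the open set $\{e<\delta\}$. The segments $(1-s)B+sB'$ show that balls in $\cK$ are path connected. Hence the classes of $\sim_\delta$ are open, and relatively closed in $\{e<\delta\}$. Let $\cC_\delta$ be the class of $A$. Then $\cI\cap\cC_\delta$ is open and closed in $\cI$, and so contains $\cI_0$. Since $\operatorname{cl}\cC_\delta\subseteq\cC_{2\delta}$, Lemma \ref{cont} shows that $\bigcap_\delta\cC_\delta$ is a continuum in $\cI$. Therefore
\begin{equation}\label{I0}
\cI_0=\bigcap_{\delta>0}\cC_\delta .
\end{equation}

For a potential $\psi$ put $Q_s(\psi)=\{\psi\le s\}$ for $0\le s<\infty$, and $Q_\infty(\psi)=\supp\psi$. Contracting toward a zero of $\psi$ gives
\begin{equation}\label{levels}
d_H(Q_s(\psi),Q_{s'}(\psi))\le1-s/s',\qquad 0<s<s'<\infty.
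\end{equation}
By this and compactness, $s\mapsto Q_s(\psi)$ is a continuous path on $[0,\infty]$.

A \emph{generic point} of $Q\in\cK$ is a point $\sum_{k\ge1}2^{-k}q_k$, where $(q_k)$ is a dense sequence in $Q$. Fix a generic point $a$ of $A$ and put
\[
F_t(x)=(1-t)F(x)+ta,\qquad 0\le t\le1.
\]
For $0<\beta\le1$ and continuous $c:A\to\R$, let $\Psi(t,\beta,c)$ be the set of potentials such that
\[
\beta\psi(y)\le\psi(x)+c(x),\qquad x\in A,\ y\in F_t(x).
\]
The support of such a potential is invariant under $F_t$, because $F_t$ is l.s.c.

\section{The main results}
The first three lemmas are used to prove that a point is stable.

\begin{lemma}\label{limit}
Let $\psi_k\in\Psi(t_k,\beta_k,c_k)$ epi-converge to $\psi$, where $t_k\to0$, $\beta_k\to\beta>0$ and $c_k\to c$ uniformly. Then $\psi\in\Psi(0,\beta,c)$. For each $\delta>1-\beta$, we have $\supp\psi_k\sim_\delta\supp\psi$ for all large $k$.
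\end{lemma}
\begin{proof}
The limit is convex and vanishes at any cluster point of zeros of the $\psi_k$, so it is a potential. Given $y\in F(x)$, take $x_k\to x$ with $\psi_k(x_k)\to\psi(x)$, and $y_k\in F_{t_k}(x_k)$ with $y_k\to y$. Passing to the limit gives $\psi\in\Psi(0,\beta,c)$.

Let $D>0$ bound all the $c_k$ from above. Then $F_{t_k}$ maps $Q_s(\psi_k)$ into $Q_{(s+D)/\beta_k}(\psi_k)$. By \eqref{levels},
\[
e(Q_s(\psi_k))\le t_k+1-\beta_k+D/s,\qquad e(Q_s(\psi))\le1-\beta+D/s,\qquad 0<s\le\infty.
\]
Fix a finite $s$ with $1-\beta+D/s<\delta$. Since $\{\psi<s\}$ is dense in $Q_s(\psi)$, epi-convergence gives $Q_s(\psi_k)\to Q_s(\psi)$. Thus, for large $k$,
\[
Q_\infty(\psi_k)\sim_\delta Q_s(\psi_k)\sim_\delta Q_s(\psi)\sim_\delta Q_\infty(\psi).\qedhere
\]
\end{proof}

\begin{lemma}\label{gauge}
For $B\in\cK$, the function $\gamma_B(x)=\inf\{s\ge0:x\in(1+s)B-sA\}$ is a potential with zero set $B$. The set $B^*=\supp\gamma_B$ increases with $B$, and the following hold.
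\begin{itemize}
\item[(i)] If $\theta x+(1-\theta)u\in B$ with $x,u\in A$ and $0<\theta\le1$, then $\gamma_B(x)<\infty$. In particular, if $B$ contains a generic point of $Q$, then $Q\subseteq B^*$.
\item[(ii)] If $B$ is invariant under $F_t$, then $\gamma_B\in\Psi(t,1,0)$, and $B$ is joined to $B^*$ by a path of $F_t$-invariant sets.
\end{itemize}
\end{lemma}
\begin{proof}
The sets $(1+s)B-sA=B+s(B-A)$ increase with $s$, since $0\in B-A$. The pairs $(x,s)\in A\times[0,\infty)$ with $x\in(1+s)B-sA$ form a closed convex set, which is therefore the epigraph of $\gamma_B$. For (i), take $s=(1-\theta)/\theta$. For (ii), suppose that $(x+su)/(1+s)\in B$ with $u\in A$, and let $y\in F_t(x)$, $v\in F_t(u)$. Convexity of the graph gives $(y+sv)/(1+s)\in B$. Hence $\gamma_B(y)\le\gamma_B(x)$, and the sets $Q_s(\gamma_B)$ form the required path.
\end{proof}

The set $I(b)$ need not depend continuously on $b$. The next lemma provides a convex penalty that compensates for this. As usual, $g'(b;v)$ denotes the one-sided directional derivative.

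\begin{lemma}\label{penalty}
For each $\delta>0$ there is a continuous convex function $g:A\to[0,1]$ with the following property. If $b\in Q\in\cI$ and $g'(b;x-b)>-\infty$ for all $x$ in a dense subset of $Q$, then
\[
Q\in\cC_\delta\iff I(b)\in\cC_\delta .
\]
\end{lemma}
\begin{proof}
Give one color to the members of $\cI\cap\cC_\delta$ and another to those of $\cI\setminus\cC_\delta$. Both families are compact, so there is $\kappa>0$ such that sets of different colors are at distance at least $\kappa$. Call a chain $B_0\subseteq\dots\subseteq B_j$ in $\cI$ \emph{alternating} if consecutive members have different colors. Its members are pairwise at distance at least $\kappa$, so the lengths of such chains are bounded. Let $r(B)$ be the largest $j$ for an alternating chain with $B_0=B$. This rank has three properties.
\begin{itemize}
\item $B\in\cC_\delta$ if and only if $r(B)$ is even. Indeed, a longest chain ends in the color of $A$, since otherwise $A$ could be appended.
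\item If $B\subseteq B'$, then $r(B)\ge r(B')$. In a chain starting at $B'$, either replace $B'$ by $B$ or put $B$ in front.
\item $r(B^*)\ge r(B)$, since the operation $*$ preserves inclusions and colors by Lemma \ref{gauge}.
\end{itemize}
Let $Z_j$ be the union of all $B\in\cI$ with $r(B)\ge j$. It is compact, since limits of alternating chains are alternating. Lemma \ref{gauge}(i) and the last two properties give
\begin{gather}
x,u\in A,\quad 0<\theta\le1,\quad\theta x+(1-\theta)u\in Z_j\quad\Longrightarrow\quad x\in Z_j,\label{ext}\\
Q\in\cI,\quad Q\subseteq Z_j\quad\Longrightarrow\quad r(Q)\ge j.\label{rank}
\end{gather}
For \eqref{rank}, choose $B$ with $r(B)\ge j$ that contains a generic point of $Q$; then $Q\subseteq B^*$.

We construct $g$ so that, for every $j$,
\begin{equation}\label{slope}
g'(z;x-z)=-\infty,\qquad z\in Z_j,\ x\in A\setminus Z_j.
\end{equation}
Only finitely many $Z_j$ are nonempty. By averaging, it suffices to treat one $Z_j$ different from $\emptyset$ and $A$; if there is none, take $g=0$. Cover $A\setminus Z_j$ by a sequence $K_1,K_2,\dots\in\cK$ of sets disjoint from $Z_j$, each repeated infinitely often. Put
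\[
D_{k,\sigma}=(1-\sigma4^{-k})A+\sigma4^{-k}K_k,\qquad
g_k(x)=\min_{0\le\sigma\le1}\{1-\sigma+L_k\,d(x,D_{k,\sigma})\}.
\]
The expression in braces is jointly convex in $(x,\sigma)$. So $g_k$ is convex and Lipschitz, takes values in $[0,1]$, and vanishes on $D_{k,1}$. For $\sigma\ge1/2$, the set $D_{k,\sigma}$ lies in $D_{k,1/2}$, which is disjoint from $Z_j$ by \eqref{ext}. We may thus choose $L_k>0$ so large that $g_k\ge1/2$ on $Z_j$. For $z\in Z_j$ and $x\in K_k$, the difference quotient with step $4^{-k}$ gives $g_k'(z;x-z)\le-4^k/2$. Hence $g=\sum_k2^{-k}g_k$ satisfies $g'(z;x-z)\le1-2^{k-1}$ for infinitely many $k$. This proves \eqref{slope}.

Now let $b,Q$ be as in the statement and put $j=r(I(b))$. Then $b\in Z_j$, so $Q\subseteq Z_j$ by \eqref{slope}, and $r(Q)\ge j$ by \eqref{rank}. Since $I(b)\subseteq Q$, we also have $r(Q)\le j$. The two sets have the same rank, and hence the same color.
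\end{proof}

The next three lemmas construct perturbations that remove fixed points. In infinite dimension, a spare direction of $A$ is used to record the position along a path of almost invariant sets.

\begin{lemma}\label{infinite}
If $\dim A=\infty$, then every admissible supply rate is nonnegative on $\Ess F$.
\end{lemma}
\begin{proof}
Let $\ell,\psi$ satisfy \eqref{diss} with $B=\supp\psi\in\cI_0$, and let $\eps>0$. It suffices to find a continuous $G:A\to\cK$, uniformly within $5\eps$ of $F$, with $\ell>-\eps$ on $\Fix G$.

Choose $0<\delta<\eps$ such that $\|x-x'\|\le2\delta$ implies $d_H(F(x),F(x'))\le\eps$. By \eqref{I0} there is a path $(B_s)_{0\le s\le1}$ from $A$ to $B$ in $\{e<\delta\}$. Put $B_s=B$ for $1\le s\le2$. Then
\begin{equation}\label{near}
d(x,B_s)\le2\delta,\quad y\in F(x)\quad\Longrightarrow\quad d(y,B_s)\le2\eps.
\end{equation}
Choose $0<M<\infty$ with $d_H(Q_M(\psi),B)\le\eps$, and put $\mu=\eps^2/M$. The proximal mapping
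\[
R(y)=\operatorname*{argmin}_{u\in A}\{\mu\psi(u)+\|u-y\|^2\},\qquad y\in A,
\]
is continuous. Comparison with $y$, with a zero of $\psi$, and with the point of $Q_M(\psi)$ nearest to $y$ gives
\begin{equation}\label{prox}
\psi(R(y))\le\min\{\psi(y),1/\mu\},\qquad\|R(y)-y\|\le d(y,B)+2\eps.
\end{equation}
Let $R_s=P_{B_s}$ for $s\le1$ and $R_s=(2-s)P_B+(s-1)R$ for $s\ge1$, so that $R_s(A)\subseteq B_s$. Take a continuous $\chi=\chi(x,s)\in[0,1]$ that equals $1$ if $d(x,B_s)\le\delta$ and $0$ if $d(x,B_s)\ge2\delta$. On $A\times[0,2]$ define the continuous mappings
\[
\Phi(x,s)=\cco\{(1-\chi)y+\chi R_s(y):y\in F(x)\},\qquad
\sigma(x,s)=P_{[0,2]}\bigl(s+\delta-d(x,B_s)\bigr).
\]
By \eqref{near} and \eqref{prox}, $d_H(\Phi(x,s),F(x))\le4\eps$. We claim that
\begin{equation}\label{model}
x\in\Phi(x,s),\quad s=\sigma(x,s)\quad\Longrightarrow\quad\ell(x)\ge0.
\end{equation}
If $d(x,B_s)>\delta$, then $s>0$ because $B_0=A$, and so $\sigma(x,s)<s$. Thus $\chi=1$ at a solution. This gives $x\in B_s$, and then $s=\sigma(x,s)$ forces $s=2$. Hence $x\in\cco R(F(x))$. Since $\psi$ is convex and l.s.c., \eqref{prox} and \eqref{diss} yield both $\psi(x)<\infty$ and $\psi(x)\le\psi(x)+\ell(x)$. This proves \eqref{model}.

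It remains to place the variable $s$ inside $A$. Take polytopes $D_k\subseteq A$ with $D_k\to A$, points $u_k\in D_k$, and points $v_k\in A$ outside the affine hull of $D_k$. For $k\ge2$,
\[
J_k(x,s)=\Bigl(1-\frac1k\Bigr)x+\frac1k\Bigl(u_k+\frac s2(v_k-u_k)\Bigr)
\]
is an affine injection of $D_k\times[0,2]$ into $A$, and $\|J_k(x,s)-x\|\le1/k$. For $z\in A$, let $J_k(x,s)$ be the point of the range of $J_k$ nearest to $z$, and put
\[
G_k(z)=J_k\Bigl(\cco P_{D_k}\bigl(\Phi(x,s)\bigr)\times\{\sigma(x,s)\}\Bigr).
\]
Then $G_k:A\to\cK$ is continuous. Since $\|z-x\|\to0$ uniformly, $G_k$ is within $5\eps$ of $F$ for large $k$. A fixed point of $G_k$ has the form $J_k(x_k,s_k)$ with
\[
s_k=\sigma(x_k,s_k),\qquad d(x_k,\Phi(x_k,s_k))\le d_H(D_k,A).
\]
By compactness and \eqref{model}, $\ell>-\eps$ on $\Fix G_k$ for all large $k$.
\end{proof}

\begin{lemma}\label{interior}
Let $X=\R^d$, $d\ge1$, and $0\in\inte A$.
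\begin{itemize}
\item[(i)] Every finite-valued $\psi\in\Psi(0,1,0)$ vanishes on $\Ess F$.
\item[(ii)] Let $K\in\cI$ meet $\inte A$. Then $\Ess F\subseteq K$. For each $N\in\cK$ disjoint from $K$, there is a unit vector $n$ with $\ip n{y-x}\ge0$ for all $x\in N$, $y\in F(x)$.
\item[(iii)] Let $B\in\cI_0$ lie in $\partial A$, and let $\mathcal B$ be its component in $\{K\in\cI:K\subseteq\partial A\}$. Then some $C\in\mathcal B$ is the limit of invariant sets $K_k$ that meet $\inte A$. Moreover, there is a unit vector $n_0$ with
\begin{equation}\label{mono}
\ip{n_0}{y-x}\ge0,\qquad x\in A,\ y\in F(x).
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $\psi(b)=0$ and $0<t<1$. A fixed point $x$ of $(1-t)F+tb$ satisfies $\psi(x)\le(1-t)\psi(x)$, so it lies in the closed set $\{\psi=0\}$. Let $t\to0$.

(ii) By Lemma \ref{gauge}, part (i) applies to $\gamma_K$. Its proof shows that, for $b\in K$, the compact convex set $\{(1-t)y+tb-x:x\in N,\ y\in F(x)\}$ does not contain $0$. Separate it from $0$ by a unit vector, and take a cluster point of these vectors as $t\to0$.

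(iii) The members of $\cI_0$ lying in $\partial A$ form a proper closed subset of $\cI_0$, so the first assertion follows from Lemma \ref{cont}. For $0<\theta<1$, the set $\theta A$ is disjoint from $K_k$ for large $k$. Apply (ii) with $N=\theta A$ and let $\theta\to1$. This gives \eqref{mono} for $x\in\inte A$, and continuity of $F$ extends it to $A$.
\end{proof}

In finite dimension there is no spare direction. Its role is taken by the distance to $A$ in a thin collar around $A$.

\begin{lemma}\label{collar}
If $\dim A<\infty$, then $\Ess F\subseteq B$ for every $B\in\cI_0$.
\end{lemma}
\begin{proof}
The case of a singleton $A$ is trivial, so let $X=\R^d$ and $0\in\inte A$. Let $x_0\in\Ess F$. By Lemma \ref{interior}(ii), we may assume $B\subseteq\partial A$. Take $\mathcal B,C,K_k,n_0$ from Lemma \ref{interior}(iii). For a unit vector $n$, let $A(n)$ be the face of $A$ on which $\ip n\cdot$ is maximal.

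\emph{Step 1: a connected family of sets and normals.} By \eqref{mono}, the function $\psi_0=\max_A\ip{n_0}\cdot-\ip{n_0}\cdot$ belongs to $\Psi(0,1,0)$. So $A(n_0)$ is invariant, and $x_0\in K_k\cap A(n_0)$ by Lemma \ref{interior}. The restriction of $\psi_0$ to $K_k$ and that of $\gamma_{K_k}$ to $A(n_0)$, extended by $+\infty$, are therefore potentials with the same zero set $K_k\cap A(n_0)$. Their sublevel sets form a path of invariant subsets of $K_k\cup A(n_0)$ from $K_k$ to $A(n_0)$. A subsequence of these continua converges to a continuum of invariant subsets of $C\cup A(n_0)\subseteq\partial A$, which contains $C$ and $A(n_0)$. Thus $A(n_0)\in\mathcal B$.

Consider the compact set
\[
\mathcal P=\{(K,n):K\in\mathcal B,\ \|n\|=1,\ K\subseteq A(n)\}.
\]
It projects onto $\mathcal B$, since each $K\in\mathcal B$ can be separated from $\inte A$. Each fiber consists of the unit vectors of a convex cone containing no line, and so is connected. Hence $\mathcal P$ is connected. It contains $(A(n_0),n_0)$ and a pair $(B,n_1)$.

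\emph{Step 2: nonvanishing vector fields.} Let $\eps>0$. Choose $0<\delta\le\eps$ such that $\|x-x'\|\le\delta$ implies $d_H(F(x)-x,F(x')-x')\le\eps$. Let $\Sigma=\{z:d(z,A)=1\}$. For $(K,n)\in\mathcal P$ and $z\in\Sigma$, write
\[
x=P_Az,\quad w=z-x,\quad u=P_K(z-n),\quad q=u+n-z,\quad\alpha=\max\{0,1-\|q\|/\delta\},
\]
and define
\[
p_{K,n}(z)=-w+2\alpha n+\alpha q/\delta .
\]
This is jointly continuous in $(K,n,z)$. Since $P_A(u+n)=u$, we have $\|x-u\|\le\|q\|$. From $q=(u-x)+(n-w)$ we get $\ip qn\ge0\ge\ip qw$. Thus, for $\theta\ge0$, the vector $p=p_{K,n}(z)+\theta n$ satisfies
\[
\ip pq\ge\alpha\|q\|^2/\delta,\qquad\ip pn\ge2\alpha-1.
\]
Use the first inequality if $0<\alpha\le2/3$ and the second if $\alpha>2/3$. In all cases,
\begin{equation}\label{lower}
\|p_{K,n}(z)+\theta n\|\ge\alpha/3.
\end{equation}
If $\alpha=0$, then $p_{K,n}(z)=-w$. So $p_{K,n}$ never vanishes. Nor does $p_{A(n_0),n_0}+\theta n_0$: a zero would require $\alpha=0$ and $w=n_0$, whereas $w=n_0$ gives $x\in A(n_0)$, $q=0$ and $\alpha=1$.

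Let $y\in F(x)$. Then $\ip{-w}{y-x}\ge0$. If $\alpha>0$, then $\|x-u\|<\delta$, so there is $v\in F(u)\subseteq K$ with $\|(y-x)-(v-u)\|\le\eps$. Here $\ip n{v-u}=0$ and $\ip q{v-u}\ge0$. In all cases, therefore,
\begin{equation}\label{error}
\ip{p_{K,n}(z)}{y-x}\ge-3\alpha\eps.
\end{equation}

Call a continuous unit vector field $\nu$ on $\Sigma$ \emph{good} if
\begin{equation}\label{good}
\ip{\nu(z)}{y-P_Az}>-10\eps\quad\text{for all $z$ and all }y\in F(P_Az).
\end{equation}
By \eqref{mono}, \eqref{lower} and \eqref{error}, the normalizations of all the fields $p_{K,n}$ and $p_{A(n_0),n_0}+\theta n_0$ are good. So is the constant field $n_0$, which is their limit as $\theta\to\infty$. By Step 1 these fields form a connected family. The good fields are an open subset of the space of continuous unit fields, which is locally path connected in the uniform metric. Hence there is a path $(\nu_r)_{0\le r\le\eps}$ of good fields from $n_0$ to $p_{B,n_1}/\|p_{B,n_1}\|$. Put $\nu_r=\nu_\eps$ for $r\ge\eps$.

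\emph{Step 3: the perturbation.} Let $\nu=n_0$ on $A$, and for $r=d(z,A)>0$ let
\[
\nu(z)=\nu_r(\zeta),\qquad\zeta=P_Az+(z-P_Az)/r\in\Sigma.
\]
Since $P_A\zeta=P_Az$, this is a continuous unit field satisfying \eqref{good} on all of $\R^d$. Put
\[
G(z)=F(P_Az)+11\eps\,\nu(z).
\]
If $z\in G(z)$, then $\ip{\nu(z)}{z-P_Az}>\eps$. Thus $r>\eps$ and $p_{B,n_1}(\zeta)\ne-w$. So $\alpha>0$ at $\zeta$ for the pair $(B,n_1)$, which gives $d(P_Az,B)<\delta$. Also $r\le11\eps$, and hence $d(z,B)\le12\eps$.

Let $A$ contain the ball of radius $\varrho>0$ about $0$, and put $\kappa=1+11\eps/\varrho$. The values of $G$ lie in $\kappa A$. So $z\mapsto\kappa^{-1}G(\kappa z)$ is a continuous mapping from $A$ to $\cK$. As $\eps\to0$, it converges uniformly to $F$ and all its fixed points approach $B$. Hence $x_0\in B$.
\end{proof}

\begin{theorem}\label{main}
Let $A$ be a nonempty compact convex subset of a normed space, and let $F$ satisfy {\rm(H)}. For $x_0\in A$, the following are equivalent.
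\begin{itemize}
\item[(a)] For every $\Lambda$ and every regular perturbation of $F$ at $\lambda_0\in\Lambda$, the mapping $S$ is l.s.c.\ at $(\lambda_0,x_0)$.
\item[(b)] $x_0\in\Ess F$.
\item[(c)] $\ell(x_0)\ge0$ for every admissible supply rate $\ell$.
\item[(d)] For each open neighborhood $U$ of $x_0$, there is a continuous $f:A\to A$ such that $\Fix f\subseteq U$ and $f(x)\in F(x)$ on a neighborhood of $\Fix f$ in $A$.
\end{itemize}
In particular, $\Ess F$ is compact and convex, possibly empty. The mapping $S$ is l.s.c.\ at $\lambda_0$ for all regular perturbations if and only if all admissible supply rates are nonnegative on $\Fix F$.
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). Let continuous mappings $G_k$ converge uniformly to $F$. Define $T$ on $A\times\R$ by $T(\cdot,\lambda)=F$ for $\lambda\le0$, $T(\cdot,1/k)=G_k$, and $T(\cdot,\lambda)=G_1$ for $\lambda\ge1$, with linear Minkowski interpolation on each $[1/(k+1),1/k]$. This $T$ is jointly continuous. Apply (a) at $\lambda_0=0$.

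(b)$\Rightarrow$(c). If $\dim A=\infty$, this is Lemma \ref{infinite}. If $\dim A<\infty$, then by Lemma \ref{collar} it suffices to show that
\begin{equation}\label{fd}
x_0\in\Fix F\cap\bigcap_{B\in\cI_0}B\quad\Longrightarrow\quad\text{(c)}.
\end{equation}
Suppose that \eqref{diss} holds with $B=\supp\psi\in\cI_0$ and $\ell(x_0)<0$. Take an infinite trajectory $(\xi_k)$ of $F$ starting in the relative interior $\ri B$. For small $s>0$, the points $x_0+s(\xi_k-x_0)$ form a trajectory along which $\ell\le\ell(x_0)/2$. It starts in $\ri B\subseteq\{\psi<\infty\}$. By \eqref{diss}, $\psi$ tends to $-\infty$ along it, which is impossible.

(c)$\Rightarrow$(d). Choose $0<\eta<1/2$ with $\{x\in A:\|x-x_0\|^2<2\eta\}\subseteq U$. We obtain $f$ from the optimal policies of a discounted control problem. Their fixed points are the stationary optimal stocks of growth theory \cite{KM,Sutherland}.

\emph{Step 1: the discount factor.} For $p\in A-x_0$, put $\ell_p(x)=\ip p{x-x_0}-\eta$. There is $\delta\in(0,1)$ such that, with $\beta=1-\delta/2$,
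\begin{equation}\label{choice}
p\in A-x_0,\quad\psi\in\Psi(0,\beta,\ell_p)\quad\Longrightarrow\quad\supp\psi\notin\cC_\delta.
\end{equation}
Otherwise there are counterexamples $(p_k,\psi_k)$ with $\delta_k\to0$. By Lemma \ref{epi}, we may assume that $p_k\to p$ and that $\psi_k$ epi-converges to $\psi$. Lemma \ref{limit} and \eqref{I0} give $\psi\in\Psi(0,1,\ell_p)$ and $\supp\psi\in\cI_0$. Since $\ell_p(x_0)<0$, this contradicts (c).

Fix this $\delta$, take $g$ from Lemma \ref{penalty}, and put
\[
\phi(x)=\tfrac12\|x-x_0\|^2+\eta g(x)\in[0,1].
\]
The Bellman equation
\[
V_t(x)=\phi(x)+\beta\min_{y\in F_t(x)}V_t(y)
\]
has a unique continuous solution on $[0,1]\times A$ by the contraction principle. The right-hand side preserves convexity in $x$, and $\phi$ is strictly convex, so each $V_t$ is strictly convex. The minimizer $y=f_t(x)$ is therefore unique and jointly continuous in $(t,x)$. The sets $E_t=\Fix f_t$ are nonempty by Lemma \ref{KFG}, and $t\mapsto E_t$ has closed graph.

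\emph{Step 2: a potential for each $b\in E_t$.} For $0<s\le1$, put
\[
c_{b,s}(x)=\frac{\phi(b+s(x-b))-\phi(b)}s .
\]
These functions are convex, are at most $1$, and vanish at $b$. As $s\downarrow0$ they decrease to $c_b(x)=\phi'(b;x-b)$.

Since $V_t(b)=\phi(b)/(1-\beta)$, every infinite trajectory $(\xi_k)$ of $F_t$ from $b$ satisfies $\sum_k\beta^k(\phi(\xi_k)-\phi(b))\ge0$. The sequence $b+s(\xi_k-b)$ is also such a trajectory, so $\sum_k\beta^kc_{b,s}(\xi_k)\ge0$. Bounding the tail by $c_{b,s}\le1$ and letting $s\downarrow0$, we obtain
\begin{equation}\label{sum}
\sum_{k=0}^{n-1}\beta^{k-n}c_b(\xi_k)\ge-\frac1{1-\beta},\qquad n\ge0.
\end{equation}
Let $\omega(y)$ be the infimum of the left-hand side over all $n\ge0$ and all trajectories of $F_t$ with $\xi_0=b$ and $\xi_n=y$, where $\inf\emptyset=+\infty$. This is a discounted form of Willems' required supply \cite{Willems}. Repeating $b$ at the start of a trajectory does not change the sum. So any two trajectories may be given the same length and then averaged, which shows that $\omega$ is convex. Appending one step gives
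\[
\beta\omega(y)\le\omega(x)+c_{b,s}(x),\qquad y\in F_t(x).
\]
By \eqref{sum} and $\omega(b)\le0$, the number $m=\inf\omega$ lies in $[-1/(1-\beta),0]$. Since $m\le0$, the last inequality also holds for $\omega-m$. Since $F_t$ is l.s.c., it holds for the l.s.c.\ hull $\psi_{t,b}$ of $\omega-m$. Thus
\begin{equation}\label{pot}
\psi_{t,b}\in\Psi(t,\beta,c_{b,s})\quad(0<s\le1),\qquad\psi_{t,b}(b)\le\frac1{1-\beta}.
\end{equation}

The support $B$ of $\psi_{t,b}$ is the closure of the set of points reachable from $b$ under $F_t$. For $t=0$ it is $I(b)$. For $0<t<\delta$ it belongs to $\cC_\delta$. Indeed, $b=(1-t)y+ta$ for some $y\in A$, so Lemma \ref{gauge} gives $a\in B^*$ and $B^{**}=A$. It also joins $B$ to $A$ through $F_t$-invariant sets, and on these $e\le t$.

\emph{Step 3: an isolated part of $E_0$.} Let $E'=\{b\in E_0:I(b)\in\cC_\delta\}$. For $b\in E'$ and $p=b-x_0$, we have
\[
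c_b(x)\le\ip p{x-b}+\eta=\ell_p(x)+2\eta-\|p\|^2.
\]
If $\|p\|^2\ge2\eta$, then \eqref{pot} gives $\psi_{0,b}\in\Psi(0,\beta,\ell_p)$, contrary to \eqref{choice}. Hence $E'\subseteq U$.

Now let $b_k\in E_{t_k}$ with $t_k\to0$ and $b_k\to b$, so that $b\in E_0$. Pass to a subsequence along which $\psi_{t_k,b_k}$ epi-converges to some $\psi$. For fixed $s$, the functions $c_{b_k,s}$ converge uniformly to $c_{b,s}$. By \eqref{pot} and Lemma \ref{limit}, $\psi\in\Psi(0,\beta,c_{b,s})$ for every $s$, and $\psi(b)<\infty$. So $Q=\supp\psi$ is invariant and contains $b$. If $\psi(x)<\infty$, then $c_{b,s}(x)\ge-\psi(x)$ for all $s$, and therefore $g'(b;x-b)>-\infty$. Since $\delta>1-\beta$, Lemmas \ref{limit} and \ref{penalty} give, for large $k$ in the subsequence,
\[
\supp\psi_{t_k,b_k}\in\cC_\delta\iff Q\in\cC_\delta\iff b\in E'.
\]
The case $t_k=0$ shows that both $E'$ and $E_0\setminus E'$ are closed. The case $t_k>0$ shows, by Step 2, that all cluster points of $E_t$ as $t\downarrow0$ lie in $E'$. In particular, $E'\ne\emptyset$.

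\emph{Step 4: the mapping $f$.} Choose $\rho>0$ such that $W=\{x\in A:d(x,E')\le\rho\}$ is disjoint from $E_0\setminus E'$. Choose $t_0\in(0,\delta)$ such that $E_t\subseteq W$ for $0<t\le t_0$. Put
\[
t(x)=\min\{t_0,d(x,W)\},\qquad f(x)=f_{t(x)}(x).
\]
A fixed point $x$ of $f$ outside $W$ would lie in $E_{t(x)}\subseteq W$, which is impossible. On $W$ we have $f=f_0$, a selection of $F$. Thus $\Fix f=E'\subseteq U$, and (d) holds.

(d)$\Rightarrow$(a). Let $U$ and $f$ be as in (d). Choose a compact neighborhood $N\subseteq U$ of $\Fix f$ in $A$ on which $f$ is a selection of $F$. Choose a continuous $\chi:A\to[0,1]$ that vanishes outside $N$ and equals $1$ on a relatively open set $W\supseteq\Fix f$. There is $\eps>0$ with $\|f(x)-x\|>\eps$ on $A\setminus W$.

By lower semicontinuity of $T$ and compactness of $N$, for all $\lambda$ near $\lambda_0$ the sets
\[
G(x)=\{y\in T(x,\lambda):\|y-f(x)\|\le\eps\},\qquad x\in N,
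\]
are nonempty. They are compact and convex, and $G$ has closed graph. Lemma \ref{KFG} applies to the mapping equal to $\chi G+(1-\chi)f$ on $N$ and to $f$ elsewhere. Its fixed point $x$ satisfies $\|x-f(x)\|\le\eps$. Hence $x\in W$, so $\chi(x)=1$ and $x\in S(\lambda)\cap U$.
\end{proof}

\begin{remark}
The proof of (a)$\Rightarrow$(b) shows that, when (c) fails, lower semicontinuity fails already for a jointly continuous perturbation with one real parameter.
\end{remark}

\begin{corollary}\label{cesaro}
Assume {\rm(H)}. Suppose that from each point of $A$ there is a trajectory of $F$ whose means $\frac1n\sum_{k<n}\xi_k$ have $x_0$ as a cluster point. Then $x_0\in\Ess F$. This holds in particular if $\Fix F=\{x_0\}$.
\end{corollary}
\begin{proof}
Given \eqref{diss}, start such a trajectory at a zero of $\psi$. Summation gives $\ell(\frac1n\sum_{k<n}\xi_k)\ge0$, and so $\ell(x_0)\ge0$. For the last assertion, the graph of $F$ is closed and convex, so every cluster point of such means is a fixed point.
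\end{proof}

For finite-dimensional $A$ we use a form of the facial reduction of Borwein and Wolkowicz \cite{BW}. Put $A_0=A$. Suppose that some affine function $h_i$ is nonconstant on $A_{i-1}$ and satisfies
\[
h_i(y)\le h_i(x),\qquad x\in A_{i-1},\ y\in F(x).
\]
Normalize it so that $\min_{A_{i-1}}h_i=0$, and put $A_i=\{x\in A_{i-1}:h_i(x)=0\}$. This is an invariant set of smaller dimension. After at most $\dim A$ steps no such function exists. We call the last set $A_*$ a \emph{terminal face}.

\begin{theorem}\label{finite}
Let $F$ satisfy {\rm(H)} and let $\dim A<\infty$. Then
\begin{equation}\label{formula}
\Ess F=\Fix F\cap\bigcap_{B\in\cI_0}B.
\end{equation}
Moreover, let $A_*$ be any terminal face. Then $S$ is l.s.c.\ at $\lambda_0$ for every regular perturbation of $F$ if and only if $\Fix F\subseteq A_*$.
\end{theorem}
\begin{proof}
Formula \eqref{formula} follows from Lemma \ref{collar}, \eqref{fd} and Theorem \ref{main}. The sublevel sets of $h_i$ join $A_{i-1}$ to $A_i$ in $\cI$. Hence $A_*\in\cI_0$ and $\Ess F\subseteq A_*$, which proves necessity. For sufficiency, let $x_0\in\Fix F\subseteq A_*$. We show that $x_0$ is essential.

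\emph{Case 1: $A_*=A$.} We may assume $X=\R^d$, $d\ge1$, and $0\in\inte A$. No unit vector satisfies \eqref{mono}. By Lemma \ref{interior}(iii), every $B\in\cI_0$ meets $\inte A$. If $x_0\notin B$, then $N=x_0+\theta(A-x_0)$ is disjoint from $B$ for small $\theta>0$. Take $n$ from Lemma \ref{interior}(ii). For $y\in F(x)$, apply its inequality to the point $(1-\theta)(x_0,x_0)+\theta(x,y)$ of the graph. This shows that $n$ satisfies \eqref{mono}, a contradiction. So $x_0\in\Ess F$ by \eqref{formula}.

\emph{Case 2: $A_*\ne A$.} Let $U$ be an open neighborhood of $x_0$. Apply Case 1 and Theorem \ref{main} to $F|_{A_*}$. They give a continuous $f_*:A_*\to A_*$ with $\Fix f_*\subseteq U$, which is a selection of $F$ on a relatively open subset $W\supseteq\Fix f_*$ of $A_*$. Choose a continuous $\tau:A\to[0,1]$ that vanishes near $\Fix f_*$ and equals $1$ on $A_*\setminus W$. Put
\[
m(x)=f_*(P_{A_*}x),\qquad f(x)=(1-\tau(x))P_{F(x)}m(x)+\tau(x)m(x).
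\]
Then $f$ is continuous, equals $f_*$ on $A_*$, and is a selection of $F$ near $\Fix f_*$. Let $x=f(x)$. If $\tau(x)=0$, then $x\in\Fix F\subseteq A_*$. If $\tau(x)>0$ and $x\in A_{i-1}$, then $h_i(x)\le(1-\tau(x))h_i(x)$, so $x\in A_i$. By induction, $x\in A_*$ again. Thus $\Fix f=\Fix f_*$, and Theorem \ref{main}(d) holds.
\end{proof}

\begin{remark}\label{compare}
Suppose that $F$ is rotund, as in \cite[Theorem 3.1]{HH}. If it has one fixed point, Corollary \ref{cesaro} applies. If it has more, rotundity gives a point $(x,x)$ interior to the graph in $X\times X$. Then $X$ is finite-dimensional and $A_*=A$. So rotundity is a special case of our criterion.

The argument of \cite{HH} for several fixed points needs no regularity of $T(\cdot,\lambda)$ for $\lambda\ne\lambda_0$. Their argument for one fixed point tacitly uses $S(\lambda)\ne\emptyset$, and this does need a hypothesis. On $A=[0,1]$, let $T(x,\lambda)=[x^2/2,\,x-x^2/2]$ for $x>0$ and $T(0,\lambda)=\{\min(|\lambda|,1)\}$. Then $T(\cdot,0)$ is rotund and $T$ is continuous at the points of $A\times\{0\}$, but $S(0)=\{0\}$ and $S(\lambda)=\emptyset$ for $\lambda\ne0$.
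\end{remark}

We close this section with three examples. The first shows why connectedness enters the criterion.

\begin{example}
Let $A$ be the Euclidean unit ball of $\R^d$, $d\ge2$. Let $Z$ be a closed subset of the unit sphere containing $z_0=(0,\dots,0,-1)$, and put
\[
F(x)=\Bigl\{y\in A:\ y_d\le x_d,\ \ \|y-x\|\le\min_{z\in Z}(1-\ip zx)\Bigr\}.
\]
The graph is closed and convex. On $Z$ we have $F(x)=\{x\}$, and off $Z$ both inequalities can be satisfied strictly. So (H) holds, and $\Fix F=A$.

From an interior point of $A$, every interior point that is not higher can be reached in finitely many steps. It follows that the invariant sets are the caps $A\cap\{x_d\le c\}$, $-1\le c\le1$, and the singletons in $Z$. The caps form an arc from $A$ to $\{z_0\}$. By \eqref{formula}, $\Ess F=\{z_0\}$ if the component of $z_0$ in $Z$ is a point, and $\Ess F=\emptyset$ otherwise. Thus $z_0$ is essential when $Z$ is a Cantor set, but not when $Z$ is an arc.
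\end{example}

\begin{example}
Large values do not ensure stability in infinite dimension. Let $A=[0,1]^{\mathbb N}$ with the norm $\sum_{i\ge1}2^{-i}|x_i|$, and let $F(x)=\prod_i[0,\min\{1,2x_{i+1}\}]$. The potential $\psi(x)=\sum_i3^ix_i$ has support $A$, and
\[
\psi(y)\le\tfrac23\psi(x)\le\psi(x)-x_i,\qquad y\in F(x),\ i\ge1.
\]
So each function $-x_i$ is an admissible supply rate. The zero mapping is a selection of $F$. By Theorem \ref{main}, $\Ess F=\{0\}$. In particular, the center $\bar x=(\frac12,\frac12,\dots)$ is not essential, although $F(\bar x)=A$.
\end{example}

\begin{example}
Formula \eqref{formula} can fail in infinite dimension. On $Y=[0,1]\times\{0,1\}$, put
\[
m(r,0)=r/2,\qquad m(r,1)=\min\{1,2r\},\qquad\Gamma(r,i)=\{m(r,i),1\}\times\{0,1\}.
\]
Let $A$ be the set of probability measures on $Y$, with the Kantorovich--Rubinstein norm. Let $F(\mu)$ consist of the second marginals of the probability measures on the graph of $\Gamma$ with first marginal $\mu$. The graph of $F$ is closed and convex. Since $\Gamma$ is a union of four Lipschitz maps, gluing couplings shows that $F$ is Lipschitz. So (H) holds.

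Every invariant set contains the Dirac measure at $(1,0)$, and hence those at $(2^{-k},0)$ and $(2^{-k},1)$ for all $k$. It therefore contains the Dirac measure $\mu_0$ at $(0,1)$, which is a fixed point. On the other hand,
\[
\log_2(1/r')\le\log_2(1/r)+1-2i+2r,\qquad(r',i')\in\Gamma(r,i).
\]
So \eqref{diss} holds for $\psi(\mu)=\int\log_2(1/r)\,d\mu$, whose support is $A$, and $\ell(\mu)=\int(1-2i+2r)\,d\mu$. Since $\ell(\mu_0)=-1$, the point $\mu_0$ is not essential.
\end{example}

\section{Applications}
\subsection{Existence of pessimistic solutions for generalized Stackelberg games}
In the model of \cite[Section 4.1]{HH}, the follower answers the leader's strategy $\lambda$ with a point of $S(\lambda)$. A leader with loss $J$ who guards against the worst answer has to solve
\begin{equation}\label{stack}
\min_{\lambda\in\Lambda}\ \max_{x\in S(\lambda)}J(x,\lambda).
\end{equation}

\begin{theorem}
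Let $\Lambda$ be a nonempty compact metric space, and let $J:A\times\Lambda\to\R$ and $T:A\times\Lambda\to\cK$ be continuous. Suppose that each $T(\cdot,\lambda)$ has convex graph and that its admissible supply rates are nonnegative on $S(\lambda)$. If $\dim A<\infty$, the last condition means that $S(\lambda)$ lies in a terminal face of $T(\cdot,\lambda)$. Then \eqref{stack} has a solution.
\end{theorem}
\begin{proof}
The mapping $S$ has nonempty values and compact graph, and it is l.s.c.\ by Theorem \ref{main}. So it is continuous. The inner maximum in \eqref{stack} is then a continuous function on the compact space $\Lambda$.
\end{proof}

\subsection{Lower semicontinuity for parametric vector quasi-equilibrium problems}
Let $C$ be a closed subset with nonempty interior of a normed space $Y$, and let $\varphi:A\times A\times\Lambda\to Y$ be continuous. Consider the solution mapping
\[
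M(\lambda)=\{x\in S(\lambda):\varphi(x,y,\lambda)\notin-\inte C\ \text{ for all }y\in T(x,\lambda)\}.
\]
Under a strictness condition of the kind used in \cite{AK,HH}, rotundity can be replaced by the criterion of Theorem \ref{main}.

\begin{theorem}
Let $F$ satisfy {\rm(H)}, and let $x_0$ satisfy condition {\rm(c)} of Theorem \ref{main}. Let $T$ be a regular perturbation of $F$ at $\lambda_0$ that is u.s.c.\ at $(x_0,\lambda_0)$. If $\varphi(x_0,y,\lambda_0)\notin-C$ for all $y\in F(x_0)$, then $M$ is l.s.c.\ at $(\lambda_0,x_0)$.
\end{theorem}
\begin{proof}
The open set $\{\varphi\notin-C\}$ contains the compact set $\{x_0\}\times F(x_0)\times\{\lambda_0\}$, and hence a product of neighborhoods of its three factors. By upper semicontinuity of $T$, there is a neighborhood $U$ of $x_0$ with $M(\lambda)\cap U=S(\lambda)\cap U$ for all $\lambda$ near $\lambda_0$. Now apply Theorem \ref{main}.
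\end{proof}

If $C\ne Y$, condition (c) cannot be weakened here, since $M=S$ when $\varphi$ is a constant outside $-C$.

\end{document}
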